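# A SHORT PROOF OF THE GOAL-ORIENTED ERROR ESTIMATE FOR CONTROL CONSTRAINED ELLIPTIC OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the dual-weighted error estimate of Hintermüller and Hoppe for conforming discretizations of a linear-quadratic control problem for Poisson's equation on a polygon, with a pointwise upper bound on the control. The objective is expanded at the exact and at the discrete solution. The sum of the two expansions is the error representation, and their difference yields the norm estimates on which the final bound depends. The bound is proved for arbitrary majorants of these norms. Residual-type majorants are derived when the state and adjoint spaces contain the linear finite elements, with higher order mesh weights on convex domains. They correct the formulas originally printed, and an example shows that a correction is necessary.

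**Key words.** a posteriori error estimate, dual-weighted residuals, complementarity, control constraints, finite elements

**AMS subject classifications.** 49K20, 65N15, 65N30

## 1. Introduction.

When an optimal control problem is solved by finite elements, the quantity of interest is often the optimal value. The dual-weighted residual method [1, 2] expresses the error in this value through the residuals of the optimality system, each tested with the error in a companion variable. Pointwise control constraints add a term that measures the failure of complementarity between exact and discrete quantities. Hintermüller and Hoppe [9] identified this term and obtained the error estimate [9, Theorem 2.3], which is the subject of this note.

That estimate has two ingredients. The first is an error representation, derived in [9] from Taylor expansions of a continuous and a discrete Lagrangian and a series of relations between their derivatives. The second is a set of norm estimates for the errors in the state, the adjoint state, the control, and the multiplier. Some of these are imported from [10], and the others are derived in an appendix.

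Shorter routes to either ingredient are known. Representations follow from the trapezoidal rule for the Lagrangian [2, 17], or from a direct computation with the quadratic objective, as in the work of Günther and Hinze on state constraints [6]; see also [7]. Norm estimates follow from a monotonicity argument with auxiliary solutions of the state and adjoint equations [4, 10, 11, 13]. Combining these routes still requires two separate analyses of the optimality system.

Here one computation supplies both. Let $D$ be the error in the optimal value, corrected for data oscillations, and let $Q=\|y-y_h\|^2+\alpha\|u-u_h\|^2$. We evaluate

$$D+\tfrac12Q\qquad\text{and}\qquad D-\tfrac12Q,$$

each in one line. The first formula is [9, Theorem 2.1]. The sum of the two is [9, Theorem 2.2], and their difference gives all the norm estimates. The proof needs no Lagrangian calculus and no a posteriori result for control problems. Besides the optimality system and the Sobolev inequality, we quote only an interpolation estimate and $H^2$-regularity on convex polygons.

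The individual steps have precedents. The sum corresponds to the computation in [6], the difference to the monotonicity argument just mentioned, and the first expansion to an identity of Mali [14, Theorem 3.4] for exactly solved state equations. The splitting of the complementarity term over the active and inactive sets is that of [9]. The simplification lies in obtaining the whole estimate from a single pair of identities.

One qualification is needed. Theorem 2.3 of [9] contains four quantities whose role is to majorize norms of the error. We prove it for every choice of such majorants and construct computable ones. The explicit formulas printed in [9] are not all majorants, and with them the inequality can fail; see Remark A.1.

Section 2 contains the proof. Section 3 gives an estimate without a complementarity term and the representation for bilateral constraints. The norm estimates are read off in Appendix A. We do not treat the semilinear extension in [9, section 3.1].

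*Notation.* We write $(\cdot,\cdot)_S$ and $\|\cdot\|_S$ for the inner product and norm of $L^2(S)$, and omit $S=\Omega$. The norm of $H^k(\Omega)$ is $\|\cdot\|_k$, and $|S|$ is the measure of $S$. Further, $V=H_0^1(\Omega)$ and $a(v,w)=(\nabla v,\nabla w)$. The triangulation $\mathbb T_h$ is conforming and shape regular, with elements $T$ and interior edges $F$ of diameters $h_T$ and $h_F$. The continuous piecewise linear functions in $V$ form the space $S_h$. Generic constants $c,C>0$ depend only on $\Omega$, $\alpha$, the shape regularity, and the exponents $s,t$ introduced below.

## 2. Dual-weighted error estimate.

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz polygon, $z,f,b\in L^2(\Omega)$, and $\alpha>0$. The model problem is

$$
\left\{\begin{array}{ll}
\text{minimize} & J(y,u)=\frac12\|y-z\|^2+\frac\alpha2\|u\|^2\quad\text{over }V\times L^2(\Omega)\\
\text{subject to} & -\Delta y=u+f,\qquad u\le b\ \text{ a.e. in }\Omega .
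\end{array}\right.\tag{P}
$$

Its unique solution $(y,u)$ is characterized [12] by the existence of $p\in V$ and $\lambda\in L^2(\Omega)$ with

$$
\begin{gathered}
a(y,v)=(u+f,v),\qquad a(p,v)=(z-y,v)\qquad\forall v\in V,\\
\alpha u+\lambda=p,\qquad u\le b,\quad\lambda\ge0,\quad(u-b,\lambda)=0.
\end{gathered}\tag{2.1}
$$

Let $Y_h,P_h\subset V$ be finite dimensional spaces of piecewise polynomials on $\mathbb T_h$, and let $L_h\subset L^2(\Omega)$ be finite dimensional. Denote by $M_h$ the $L^2$-projection onto $L_h$, and by $z_h,f_h,b_h$ the projections of the data. Define $J_h$ like $J$, with $z_h$ in place of $z$. Throughout, $(y_h,p_h,u_h,\lambda_h)\in Y_h\times P_h\times L_h\times L_h$ is a solution of

$$
\begin{gathered}
\rho_y(v):=(u_h+f_h,v)-a(y_h,v)=0\qquad\forall v\in P_h,\\
\rho_p(v):=(z_h-y_h,v)-a(p_h,v)=0\qquad\forall v\in Y_h,\\
\alpha u_h+\lambda_h=M_hp_h,\qquad u_h\le b_h,\quad\lambda_h\ge0,\quad(u_h-b_h,\lambda_h)=0.
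\end{gathered}\tag{2.2}
$$

We regard $\rho_y,\rho_p$ as functionals on all of $V$ and put

$$R_y=\rho_y+(f-f_h,\cdot),\qquad R_p=\rho_p+(z-z_h,\cdot),\qquad d_h=p_h-M_hp_h.$$

The errors $e_y=y-y_h$, $e_p=p-p_h$, $e_u=u-u_h$, $e_\lambda=\lambda-\lambda_h$ then satisfy, for all $v\in V$,

$$a(e_y,v)=(e_u,v)+R_y(v),\tag{2.3a}$$
$$a(e_p,v)=-(e_y,v)+R_p(v),\tag{2.3b}$$
$$\alpha e_u+e_\lambda=e_p+d_h.\tag{2.3c}$$

Finally, set

$$\operatorname{osc}_h=(y_h-z_h,z_h-z)+\tfrac12\|z-z_h\|^2+(f_h-f,p_h),$$
$$D=J(y,u)-J_h(y_h,u_h)-\operatorname{osc}_h,\qquad Q=\|e_y\|^2+\alpha\|e_u\|^2.$$

LEMMA 2.1. *There holds*

$$D+\tfrac12Q=-R_y(e_p)-(\lambda,e_u),\tag{2.4a}$$
$$D-\tfrac12Q=-R_p(e_y)-(d_h+\lambda_h,e_u).\tag{2.4b}$$

*Proof.* Let $\delta=J(y,u)-J(y_h,u_h)$. The first two terms of $\operatorname{osc}_h$ add up to $J(y_h,u_h)-J_h(y_h,u_h)$, and the third is $-R_y(p_h)$. Hence $D=\delta+R_y(p_h)$. Expanding the squares in $J$ at $(y,u)$ and at $(y_h,u_h)$, we get

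$$
\begin{aligned}
\delta+\tfrac12Q&=(y-z,e_y)+\alpha(u,e_u)=-a(p,e_y)+(p-\lambda,e_u),\\
\delta-\tfrac12Q&=(y_h-z,e_y)+\alpha(u_h,e_u)=-R_p(e_y)-a(p_h,e_y)+(p_h-d_h-\lambda_h,e_u).
\end{aligned}
$$

Now use (2.3a) with $v=p$ in the first line and with $v=p_h$ in the second, and add $R_y(p_h)$ to both. ∎

The complementarity conditions imply

$$(\lambda,e_u)=(\lambda,b-u_h),\qquad(\lambda_h,e_u)=(\lambda_h,u-b_h).\tag{2.5}$$

The next two results are Theorems 2.1 and 2.2 of [9].

THEOREM 2.1. *Let $H=Q+2a(e_y,e_p)-2(e_u,e_p)$, which is the Hessian of the Lagrangian of* (P) *evaluated on the error. Then*

$$J(y,u)-J_h(y_h,u_h)=-\tfrac12H+(u_h-b,\lambda)+\operatorname{osc}_h.$$

*Proof.* By (2.3a), $H=Q+2R_y(e_p)$. In view of (2.5), the claim is (2.4a). ∎

Let $i_hy\in Y_h$, $i_hp\in P_h$, and $i_hu\in L_h$ be arbitrary. The mismatch in complementarity is

$$\Psi:=\tfrac12\big[(u_h-b,\lambda)+(b_h-u,\lambda_h)\big]=-\tfrac12(\lambda+\lambda_h,e_u),\tag{2.6}$$

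where the second equality is (2.5).

THEOREM 2.2. *There holds*

$$
\begin{aligned}
J(y,u)-J_h(y_h,u_h)={}&-\tfrac12\big[\rho_y(p-i_hp)+\rho_p(y-i_hy)+(d_h,u-i_hu)\big]+\Psi\\
&-\tfrac12(f-f_h,e_p)-\tfrac12(z-z_h,e_y)+\operatorname{osc}_h.
\end{aligned}\tag{2.7}
$$

*Proof.* The sum of (2.4a) and (2.4b) is

$$2D=-R_y(e_p)-R_p(e_y)-(d_h,e_u)+2\Psi.$$

Insert the definitions of $R_y,R_p$, and note that $\rho_y$, $\rho_p$, and $(d_h,\cdot)$ vanish on $P_h$, $Y_h$, and $L_h$, respectively. ∎

To localize the residuals, put $g_y=u_h+f_h+\Delta y_h$ and $g_p=z_h-y_h+\Delta p_h$ on each element. Let $j_y,j_p$ be the jumps of the normal derivatives of $y_h,p_h$. Elementwise integration by parts gives

$$|\rho_\xi(v)|\le N_\xi(v):=\sum_T\|g_\xi\|_T\|v\|_T+\sum_F\|j_\xi\|_F\|v\|_F,\qquad v\in V,\quad\xi\in\{y,p\}.\tag{2.8}$$

The dual-weighted residuals, denoted by $\eta_2^p,\eta_2^d,\eta_2^u$ in [9], are

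$$\eta^p=N_y(p-i_hp),\qquad\eta^d=N_p(y-i_hy),\qquad\eta^u=|(d_h,u-i_hu)|.$$

The remaining terms of (2.7) are bounded through norms of the error. Fix $2<s<\infty$ and $2\le t\le s$ with $b_h\in L^t(\Omega)$. We call $\kappa_y,\kappa_p,\kappa_3,\kappa_4$ *majorants* if

$$
\begin{gathered}
\|e_y\|\le\kappa_y,\qquad\|e_p\|\le\kappa_p,\\
\max\{\|e_u\|,\|e_\lambda\|\}\le\kappa_3,\qquad\max\{\|e_p\|_{L^s(\Omega)},\|e_p\|_{L^t(\Omega)}\}\le\kappa_4.
\end{gathered}\tag{2.9}
$$

In [9] these roles are played by $C_0^y\eta_{0,y}$, $C_0^p\eta_{0,p}$, $C_3\eta_3$, and $C_4\eta_4$. Computable majorants will be multiples of $\mathcal E_k$, $k=1,2$, where

$$
\begin{aligned}
\mathcal E_k^2={}&\sum_Th_T^{2k}\big(\|g_y\|_T^2+\|g_p\|_T^2\big)+\sum_Fh_F^{2k-1}\big(\|j_y\|_F^2+\|j_p\|_F^2\big)+\|d_h\|^2\\
&+\|b-b_h\|^2+\sum_Th_T^{2\ell}\big(\|f-f_h\|_T^2+\|z-z_h\|_T^2\big).
\end{aligned}\tag{2.10}
$$

Here $\ell=k$ if $S_h\subset L_h$. Otherwise $\ell=1$ if $L_h$ contains the piecewise constants, and $\ell=0$ if it does not.

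Next we estimate $\Psi$. Let $\mathcal A=\{u=b\}$ and $\mathcal A_h=\{u_h=b_h\}$ be the active sets, and put $\mathcal C_1=\mathcal A\setminus\mathcal A_h$, $\mathcal C_2=\mathcal A_h\setminus\mathcal A$, and $r(q)=\frac12-\frac1q$. Following [9], define

$$
\begin{aligned}
\mu_1&=\tfrac12\Big(\|d_h\|_{\mathcal C_1}+\min\{\kappa_p,|\mathcal C_1|^{r(s)}\kappa_4\}+\alpha\|u_h-b\|_{\mathcal C_1}\Big)\|u_h-b\|_{\mathcal C_1},\\
\mu_2&=\tfrac12\min\Big\{|\mathcal C_2|^{r(t)}\big(\|b_h-\alpha^{-1}p_h\|_{L^t(\mathcal C_2)}+\alpha^{-1}\kappa_4\big),\ \kappa_3\Big\}\|\lambda_h\|_{\mathcal C_2},\\
\mu_3&=\tfrac12\kappa_3\big(\kappa_3+2\|\lambda_h\|\big),\\
\hat\nu&=\min\Big\{\tfrac12\big|(b_h-b,\lambda+\lambda_h)_{\mathcal A\cap\mathcal A_h}\big|+\mu_1+\mu_2,\ \mu_3\Big\}.
\end{aligned}
$$

PROPOSITION 2.1. *For any majorants, $|\Psi|\le\hat\nu$.*

*Proof.* Since $\lambda+\lambda_h=e_\lambda+2\lambda_h$, (2.6) gives $|\Psi|\le\mu_3$. For the other bound, note that $\lambda+\lambda_h=0$ outside $\mathcal A\cup\mathcal A_h$. On the rest of $\Omega$, complementarity and (2.3c) give

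$$
\begin{array}{lll}
\text{on }\mathcal A\cap\mathcal A_h: & e_u=b-b_h; & \\
\text{on }\mathcal C_1: & e_u=b-u_h, & \lambda+\lambda_h=e_\lambda=d_h+e_p-\alpha e_u;\\
\text{on }\mathcal C_2: & e_u=(\alpha^{-1}p_h-b_h)+\alpha^{-1}e_p, & \lambda+\lambda_h=\lambda_h.
\end{array}
$$

Split the integral $\frac12(\lambda+\lambda_h,e_u)$ accordingly. By the Cauchy–Schwarz inequality, (2.9), and Hölder's inequality $\|v\|_S\le|S|^{r(q)}\|v\|_{L^q(S)}$, the parts over $\mathcal C_1$ and $\mathcal C_2$ are at most $\mu_1$ and $\mu_2$ in absolute value. ∎

We arrive at the main result.

THEOREM 2.3. *Let* (2.1) *and* (2.2) *hold. For any majorants* (2.9),

$$
\begin{aligned}
|J(y,u)-J_h(y_h,u_h)|\le{}&\tfrac12(\eta^p+\eta^d+\eta^u)+\hat\nu\\
&+\tfrac12\big[\kappa_p\|f-f_h\|+\kappa_y\|z-z_h\|\big]+|\operatorname{osc}_h|.
\end{aligned}\tag{2.11}
$$

*If $S_h\subset Y_h\cap P_h$, all four majorants may be taken equal to $C\mathcal E_1$. If, in addition, $\Omega$ is convex, one may also take $\kappa_y=\kappa_p=\kappa_3=C\mathcal E_2$.*

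*Proof.* Apply (2.8), (2.9), and Proposition 2.1 to (2.7). The choices of majorants follow from Proposition A.1 and the embedding $H^1(\Omega)\subset L^q(\Omega)$ for $q<\infty$. ∎

The left-hand side of [9, (2.36)] is printed with $J(y_h,u_h)$, whereas its derivation and the numerical experiments there use $J_h(y_h,u_h)$. The other reading is covered as well. Indeed, we have bounded $|D|$, and $J(y,u)-J(y_h,u_h)=D+(f_h-f,p_h)$. Thus (2.11) holds with $J$ in place of $J_h$ if $\operatorname{osc}_h$ is replaced by its last term.

## 3. Extensions.

We record two further consequences of Lemma 2.1.

### 3.1. An estimate without the complementarity term.

The quantity $\hat\nu$ involves the unknown set $\mathcal A$. It can be avoided by using (2.4a) and (2.4b) separately. Two-sided bounds for the optimal value based on convexity or duality appear in other forms in [3, 8, 14].

COROLLARY 3.1. *For any majorants,*

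$$|D|\le\max\big\{\eta^p+\kappa_p\|f-f_h\|+\kappa_3\|b-b_h\|,\ \ \eta^d+\eta^u+\kappa_y\|z-z_h\|\big\}.$$

*If $S_h\subset Y_h\cap P_h$, then also $|D|\le C\mathcal E_1^2$.*

*Proof.* Since $(b-b_h,\lambda_h)=0$, (2.5) yields

$$(\lambda_h,e_u)=(\lambda_h,u-b)\le0,\qquad(\lambda,e_u)\ge(\lambda,b-b_h)=(e_\lambda,b-b_h).$$

As $Q\ge0$, Lemma 2.1 gives

$$-R_p(e_y)-(d_h,e_u)\le D\le-R_y(e_p)-(e_\lambda,b-b_h).$$

The first claim follows by estimating these terms as in Theorems 2.2 and 2.3. The second follows from (A.1) and (A.5) with $k=1$. ∎

### 3.2. Bilateral constraints.

Suppose that $\underline b\le u\le b$ and $\underline b_h\le u_h\le b_h$ are imposed. Write $\lambda=\overline\lambda-\underline\lambda$ and $\lambda_h=\overline\lambda_h-\underline\lambda_h$ with the multipliers of the upper and lower bounds. The proof of Lemma 2.1 does not use complementarity, so (2.7) remains valid with $\Psi=-\frac12(\lambda+\lambda_h,e_u)$. The four complementarity conditions turn this into

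$$2\Psi=(u_h-b,\overline\lambda)+(b_h-u,\overline\lambda_h)+(\underline b-u_h,\underline\lambda)+(u-\underline b_h,\underline\lambda_h).$$

## Appendix A. A posteriori estimates of the error norms.

We use two standard facts. First, the Scott–Zhang operator $I_h:V\to S_h$ [15] satisfies, by its local approximation property and the trace inequality,

$$\sum_Th_T^{-2k}\|v-I_hv\|_T^2+\sum_Fh_F^{1-2k}\|v-I_hv\|_F^2\le C\|v\|_k^2,\qquad v\in V\cap H^k(\Omega),\quad k=1,2.$$

Second, if $\Omega$ is convex and $w\in L^2(\Omega)$, the solution $\varphi\in V$ of $-\Delta\varphi=w$ satisfies $\|\varphi\|_2\le C\|w\|$ [5].

PROPOSITION A.1. *Let $S_h\subset Y_h\cap P_h$. Then*

$$\|e_y\|_1+\|e_p\|_1+\|e_u\|+\|e_\lambda\|\le C\mathcal E_1.\tag{A.1}$$

*If $\Omega$ is convex, then also*

$$\|e_y\|+\|e_p\|+\|e_u\|+\|e_\lambda\|\le C\mathcal E_2.\tag{A.2}$$

*Proof.* As in [4, 11], represent the residuals by $w_y,w_p\in V$, that is, $a(w_\xi,\cdot)=R_\xi$. Put

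$$\varepsilon=\|w_y\|+\|w_p\|+\|d_h\|+\|b-b_h\|.$$

Testing (2.3a) with $w_p$ and (2.3b) with $w_y$ shows that $R_p(e_y)-R_y(e_p)=(w_p,e_u)+(w_y,e_y)$. Hence the difference of (2.4a) and (2.4b) reads

$$Q+(e_\lambda,e_u)=(w_y,e_y)+(w_p+d_h,e_u).\tag{A.3}$$

By complementarity,

$$(e_\lambda,e_u)-(e_\lambda,b-b_h)=(\lambda,b_h-u_h)+(\lambda_h,b-u)\ge0.$$

By (2.3) and Friedrichs' inequality,

$$\|e_y-w_y\|_1+\|e_p-w_p\|_1\le CQ^{1/2},\qquad\|e_\lambda\|\le C(\varepsilon+Q^{1/2}).\tag{A.4}$$

So (A.3) gives $Q\le C\varepsilon(\varepsilon+Q^{1/2})$, and therefore $Q^{1/2}\le C\varepsilon$. In view of (A.4), it remains to show that $\|w_\xi\|_1\le C\mathcal E_1$ and, for convex $\Omega$, that $\|w_\xi\|\le C\mathcal E_2$.

This is the usual argument for Poisson's equation [16]. For any $v_h\in L_h$,

$$R_y(v)=\rho_y(v-I_hv)+(f-f_h,v-v_h),$$

and likewise for $R_p$. In the three cases defining $\ell$, choose $v_h=I_hv$, the elementwise mean of $v$, or $v_h=0$, respectively. Then (2.8), the interpolation estimate, and the elementwise Poincaré inequality give

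$$|R_\xi(v)|\le C\mathcal E_k\|v\|_k,\qquad v\in V\cap H^k(\Omega).\tag{A.5}$$

For $k=1$ take $v=w_\xi$. For $k=2$ take $v\in V$ with $-\Delta v=w_\xi$, so that $R_\xi(v)=\|w_\xi\|^2$ and $\|v\|_2\le C\|w_\xi\|$. ∎

*Remark* A.1. The explicit estimators printed in [9] cannot all be retained, if their constants are to be independent of the mesh and the data. In both examples below, $Y_h=P_h=S_h$ and $L_h$ consists of the piecewise constants.

(i) Take uniform triangulations of $\Omega=(0,1)^2$ with small mesh size $h$. Let $z=0$, $b=1$, and $f=\phi-M_h\phi$, where $\phi=\sin(\pi x_1)\sin(\pi x_2)$. Then $f_h=0$, $ch\le\|f\|\le Ch$, and the discrete solution is zero.

Comparison with the control $0$ gives $\|y\|\le Ch$. By $H^2$-regularity, $\alpha u\le p\le Ch$, so both active sets are empty. The right-hand side of [9, (2.36)] thus reduces to $\frac12C_0^p\eta_{0,p}\|f\|$. The formula [9, (A.10)] gives $C_0^p\eta_{0,p}\le Ch^3\|f\|$, so that right-hand side is at most $Ch^5$. On the other hand,

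$$\|f\|^2=(f,\phi)=2\pi^2(y,\phi)-(u,\phi)\le C\,J(y,u)^{1/2}.$$

The left-hand side $J(y,u)$ is therefore at least $ch^4$, and the inequality fails with the printed $\eta_{0,p}$.

(ii) Let $f=z=0$, and let $b\ne0$ have mean value zero on every element. The discrete solution and the right-hand side of [9, (2.17b)] vanish. But $p=0$ would imply $y=0$ and $u=0$, which violates $u\le b$. Thus a bound for $e_p$ must account for $b-b_h$, as (2.10) does.

We also note that (2.10) contains $\|d_h\|$ without the mesh weight used in [9, (2.18)]. By (2.3c), the unweighted term is itself bounded by $\alpha\|e_u\|+\|e_\lambda\|+\|e_p\|$. Whenever the quantities of [9] do satisfy (2.9), they may be inserted in (2.11) unchanged.

## REFERENCES

[1] R. Becker, H. Kapp, and R. Rannacher, *Adaptive finite element methods for optimal control of partial differential equations: Basic concept*, SIAM J. Control Optim., 39 (2000), pp. 113–132.

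[2] R. Becker and R. Rannacher, *An optimal control approach to a posteriori error estimation in finite element methods*, Acta Numer., 10 (2001), pp. 1–102.

[3] A. Gaevskaya, R. H. W. Hoppe, and S. Repin, *Functional approach to a posteriori error estimation for elliptic optimal control problems with distributed control*, J. Math. Sci., 144 (2007), pp. 4535–4547.

[4] F. Gaspoz, C. Kreuzer, A. Veeser, and W. Wollner, *A posteriori error analysis for optimization with PDE constraints*, preprint, arXiv:2503.13170, 2025.

[5] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, Boston, 1985.

[6] A. Günther and M. Hinze, *A posteriori error control of a state constrained elliptic control problem*, J. Numer. Math., 16 (2008), pp. 307–322.

[7] A. Günther, M. Hinze, and M. H. Tber, *A posteriori error representations for elliptic optimal control problems with control and state constraints*, Hamburger Beiträge zur Angewandten Mathematik 2010-03, 2010.

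[8] M. Hintermüller, M. Hinze, and R. H. W. Hoppe, *Weak-duality based adaptive finite element methods for PDE-constrained optimization with pointwise gradient state-constraints*, J. Comput. Math., 30 (2012), pp. 101–123.

[9] M. Hintermüller and R. H. W. Hoppe, *Goal-oriented adaptivity in control constrained optimal control of partial differential equations*, SIAM J. Control Optim., 47 (2008), pp. 1721–1743.

[10] M. Hintermüller, R. H. W. Hoppe, Y. Iliash, and M. Kieweg, *An a posteriori error analysis of adaptive finite element methods for distributed elliptic control problems with control constraints*, ESAIM Control Optim. Calc. Var., 14 (2008), pp. 540–560.

[11] K. Kohls, A. Rösch, and K. G. Siebert, *A posteriori error analysis of optimal control problems with control constraints*, SIAM J. Control Optim., 52 (2014), pp. 1832–1861.

[12] J. L. Lions, *Optimal Control of Systems Governed by Partial Differential Equations*, Springer, Berlin, 1971.

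[13] W. Liu and N. Yan, *A posteriori error estimates for distributed convex optimal control problems*, Adv. Comput. Math., 15 (2001), pp. 285–309.

[14] O. Mali, *Error estimates for a certain class of elliptic optimal control problems*, preprint, arXiv:1410.8348, 2014.

[15] L. R. Scott and S. Zhang, *Finite element interpolation of nonsmooth functions satisfying boundary conditions*, Math. Comp., 54 (1990), pp. 483–493.

[16] R. Verfürth, *A Review of A Posteriori Error Estimation and Adaptive Mesh-Refinement Techniques*, Wiley-Teubner, Chichester, UK, 1996.

[17] B. Vexler and W. Wollner, *Adaptive finite elements for elliptic optimization problems with control constraints*, SIAM J. Control Optim., 47 (2008), pp. 509–534.
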